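# Sharp error bounds for the null distribution of the spatial Bergsma statistic with short series and many regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial Bergsma statistic is a weighted average of pairwise Bergsma correlations between $R$ regions observed at $T$ time points. Its null limit, a weighted sum of chi-squares, was derived by Kappara, Bose and Bhattacharjee for a fixed proximity matrix as $T\to\infty$. For independent regions, we show that after matching variances the Kolmogorov error of this approximation is at most $C\alpha/T$, for every $T\ge4$, every $R$ and every proximity matrix. Here $\alpha\le\sqrt2$ is the spectral norm of the normalized proximity matrix, and $C$ depends only on moment and non-degeneracy bounds for the marginals, which may be discrete. The order $\alpha/T$ is optimal. For adjacency matrices of bounded degree the bound is $C/(T\sqrt R)$. We also show that the stated limit can fail under pairwise independence, and give the correct limit in that case.

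**Keywords:** Bergsma's correlation, distance correlation, spatial association measure, Berry–Esseen bound, degenerate $U$-statistic.

**AMS Subject classification:** Primary 62H20; Secondary 60F05, 62E17, 62H11.

## 1 Introduction

A global index of *spatial association* averages a measure of similarity over pairs of regions, with weights that reflect their proximity. The classical examples are due to Moran (1950) and Geary (1954). Such indices are usually calibrated by a limit law, whose accuracy depends on the number of regions and on the proximity matrix (Tiefelsdorf and Boots, 1995).

Suppose each of $R$ regions supplies a series of length $T$. Kappara, Bose and Bhattacharjee (2023) measure similarity by the correlation of Bergsma (2006), which is the squared distance correlation of Székely, Rizzo and Bakirov (2007). Their Theorem 2 gives a weighted chi-square null limit for the resulting statistic $\tilde S_B$. It keeps $R$ and the weights fixed, lets $T\to\infty$, and has no error bound. In the intended applications, however, $T$ is small and $R$ may be much larger.

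We determine the worst-case order of the error as a joint function of the length and the weights. It is $\alpha/T$, where $2/\alpha^2$ is the stable rank of the symmetrized proximity matrix. The gain from long series and the gain from many regions therefore *multiply*.

The closest earlier results give one gain or the other.

- For a degenerate $U$-statistic of order two, Bentkus and Götze (1999) obtained the rate $1/T$ when nine eigenvalues are non-zero; see also Götze and Zaitsev (2014). Their constants depend on the leading eigenvalues, which here can vanish as $R$ grows.
- Liu et al. (2026) obtain the rate $T^{-\min(r,3)/6}$ for a fixed kernel of any order and spectral rank $r$. Huang et al. (2023) obtain $T^{-1/14}$ without eigenvalue conditions.
- For unweighted sums over all pairs, Yao, Zhang and Shao (2018) and Leung and Drton (2018) prove normal limits when both $T$ and $R$ diverge.
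- For fixed $T$, the statistic is a generalized quadratic form in independent regions. Normal approximation of such forms is studied by de Jong (1987), Götze and Tikhomirov (1999) and Privault and Serafin (2022). The error of a normal approximation need not decrease with $T$.

We know of no earlier bound of product form, with or without the $R$ random normalizations contained in $\tilde S_B$.

Section 2 develops the tools. Several are adapted from earlier work: symmetrization from Götze (1979), the multiplicative inequality and its integration from Bentkus and Götze (1999), differentiation in observation weights from Götze (1985), and the differential equation for characteristic functions from Tikhomirov (1980). Section 3 proves the bound (Theorem 1), its optimality (Theorem 2), and the limit under pairwise independence (Theorem 3). Section 4 discusses what remains open.

## 2 Methods and Materials

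### 2.1 Spatial proximity

Let $W=(w_{ij})$ be a non-zero $R\times R$ matrix with non-negative entries and zero diagonal. Put
$$S_0=\sum_{i,j}w_{ij},\qquad S_1=\sum_{i<j}(w_{ij}+w_{ji})^2,\qquad a_{ij}=\frac{w_{ij}+w_{ji}}{\sqrt{S_1}}.$$
Let $\alpha$ be the spectral norm of $A=(a_{ij})$, and let $\sigma_i^2=\sum_ja_{ij}^2$. Then
$$\sum_{i<j}a_{ij}^2=1,\qquad \sum_i\sigma_i^2=2,\qquad \sigma_i\le\alpha\le\sqrt2. \tag{2.1}$$
Regions with $\sigma_i=0$ are discarded. We fix a partition of the regions into sets $I,J$ with $\sum_{I\times J}a_{ij}^2\ge1/2$. One exists, since a random partition gives $1/2$ on average.

### 2.2 A measure of independence

Let $X_{is}$ be the observation in region $i$ at time $s$. Its law $F_i$ is non-degenerate and has finite mean. Except in Section 3.3, all the $X_{is}$ are independent. Put $g_i(x)=\mathbb E|x-X_{i1}|$ and
$$h_i(x,y)=-\tfrac12\big[|x-y|-g_i(x)-g_i(y)+\mathbb Eg_i(X_{i1})\big].$$
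By the triangle inequality, $\big||x-y|-g_i(x)\big|$ and $|g_i(y)-\mathbb Eg_i(X_{i1})|$ are both at most $g_i(y)$. Hence
$$|h_i(x,y)|\le\min\{g_i(x),g_i(y)\}. \tag{2.2}$$
Write $h^i_{su}=h_i(X_{is},X_{iu})$. Correlations are scale invariant, so we rescale each region to have $\kappa(X_{i1},X_{i1})=\mathbb E(h^i_{12})^2=1$.

Since $h_i(x,y)=\int(1_{x\le z}-F_i(z))(1_{y\le z}-F_i(z))\,dz$, there is an expansion
$$h_i(x,y)=\sum_l\lambda_{il}e_{il}(x)e_{il}(y),\qquad \lambda_{i1}\ge\lambda_{i2}\ge\dots\ge0,\qquad\sum_l\lambda_{il}^2=1,$$
with centred orthonormal $e_{il}$. We use two conditions on the rescaled variables.

**(M$_p$)** $\mathbb E|X_{i1}-X_{i2}|^p\le\beta_p$ for all $i$. We write (M$_\infty$) if this holds for every $p$.

**(E)** $\lambda_{i5}\ge\lambda>0$ for all $i$.

For a single law, $\lambda_{i5}>0$ means that the support has at least six points. Positive constants $c,C$ depend only on the constants in the conditions being assumed, and never on $T$, $R$ or $W$. "Large $T$" means $T\ge T_0$ for such a constant.

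By (2.2), (M$_3$) implies that $\|h^i_{12}\|_6\le C$, and that $\psi_i(x)=\mathbb Eh_i(x,X_{i1})^2-1$ satisfies $|\psi_i|\le C$.

### 2.3 Functions of independent variables

We need three standard facts. First, let $f_S$, $|S|=d$, be a function of the independent variables indexed by $S$, with mean zero in each variable. Applying Burkholder's inequality $d$ times gives
$$\Big\|\sum_Sf_S\Big\|_p^2\le C_{p,d}\sum_S\|f_S\|_p^2,\qquad p\ge2. \tag{2.3}$$

Second, say that $Y$ has *degree* at most $d$ if it is a finite sum of integrable functions of at most $d$ variables each. Take $d+1$ disjoint blocks of variables, and let $\mathbb E_b$ integrate out block $b$. Then $\prod_b(1-\mathbb E_b)Y=0$, so
$$Y=\sum_bY_b,\qquad Y_b=\mathbb E_b\prod_{b'<b}(1-\mathbb E_{b'})Y,\qquad\|Y_b\|_1\le2^d\|Y\|_1, \tag{2.4}$$
and $Y_b$ does not depend on block $b$. We speak of *time-degree* when the variables are the vectors $(X_{is})_i$, and of *region-degree* when they are the series $(X_{is})_s$.

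Third, let $P$ be a real function of $d$ independent arguments. Let $\Delta_l$ take the difference between its values at the $l$th argument and at an independent copy. Repeated use of Cauchy–Schwarz gives
$$|\mathbb Ee^{\mathrm iP}|^{2^d}\le\mathbb E\exp(\mathrm i\Delta_1\cdots\Delta_dP). \tag{2.5}$$

Now let $\mathcal X_1,\dots,\mathcal X_R$ be independent. They will be the regional series, sometimes with auxiliary randomness. An *edge family* is a collection $z_{ij}=z_{ji}$, $i\ne j$, of functions of $(\mathcal X_i,\mathcal X_j)$ with mean zero in each argument. Put
$$[z]=\sum_{i<j}a_{ij}z_{ij},\qquad[z]_j=\sum_{i\neq j}a_{ij}z_{ij},\qquad\|z\|_p=\max_{i\ne j}\|z_{ij}\|_p.$$
By (2.3),
$$\|[z]\|_p\le C_p\|z\|_p,\qquad\|[z]_j\|_p\le C_p\sigma_j\|z\|_p. \tag{2.6}$$
We call $z$ *bounded* if $\|z\|_p\le C_p$ for every $p$. We call it *proper* if in addition $\|z_{ij}\|_2\ge c$ for all $i\ne j$.

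For a finite real vector $\epsilon$ define
$$U_{ij}(\epsilon)=\sum_{s\ne u}\epsilon_s\epsilon_uh^i_{su}h^j_{su},\qquad U^*_{ij}(\epsilon)=\sum_{s,u,v\text{ distinct}}\epsilon_s\epsilon_u\epsilon_vh^i_{su}h^j_{sv},$$
$$V_{ij}(\epsilon)=-2U^*_{ij}(\epsilon)-U_{ij}(\epsilon)\sum_s\epsilon_s\{\psi_i(X_{is})+\psi_j(X_{js})\}.$$
These and their partial derivatives in $\epsilon$ are edge families. Let $|\epsilon|\le2$. By (2.3) and (M$_3$), $U$, $U^*$ and their derivatives have $\|\cdot\|_6\le C$, while $V$ and its derivatives have $\|\cdot\|_4\le C$. Under (M$_\infty$) all of them are bounded. We write $\epsilon^T=T^{-1/2}(1,\dots,1)\in\mathbb R^T$.

### 2.4 Estimates of $\kappa$ and $\rho$

Let $T\ge4$. Give the symmetric arrays $(x_{su})_{s\ne u}$ the inner product $\langle x,y\rangle=\operatorname{av}x_{su}y_{su}$, where av is the average over distinct indices. This space is the orthogonal sum of the constants, the arrays $f_s+f_u$ with $\sum f_s=0$, and the arrays with zero row sums.

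These subspaces are inequivalent irreducible representations of the symmetric group, of dimensions $1$, $T-1$ and $T(T-3)/2$. Let $P_1,P_2$ be the projections on the last two. Then
$$\begin{aligned}\tfrac{T-1}{T-3}\langle P_2x,P_2y\rangle&=\tfrac14\operatorname{av}(x_{su}-x_{su'}-x_{s'u}+x_{s'u'})(y_{su}-y_{su'}-y_{s'u}+y_{s'u'})\\&=\operatorname{av}(x_{su}y_{su}-2x_{su}y_{su'}+x_{su}y_{s'u'}).\end{aligned} \tag{2.7}$$
Indeed, the middle expression vanishes on the first two subspaces, and on the third the identity follows by summation. Compare Yao, Zhang and Shao (2018, Lemma 2.1).

Let $d^i_{su}=-|X_{is}-X_{iu}|/2$, with off-diagonal row means $\bar d^i_s$ and off-diagonal mean $\bar d^i$. The estimated kernel of Kappara et al. (2023) is $\tilde h^i_{su}=d^i_{su}-\bar d^i_s-\bar d^i_u+\bar d^i$. Evaluating this linear map on each subspace gives
$$\tilde h^i=P_2h^i+(T-1)^{-1}P_1d^i.$$
Put $\nu_i=|P_2h^i|$, $\omega_i=|P_1d^i|^2/(T-1)^2$ and $r_i=(\nu_i^2+\omega_i)^{-1/2}$, with $r_i=0$ if $\tilde h^i=0$. The estimates are
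$$\tilde\kappa^{(ij)}=\langle\tilde h^i,\tilde h^j\rangle,\qquad\tilde\rho^{(ij)}=r_ir_j\tilde\kappa^{(ij)}.$$
Write $\hat z_{ij}=T\tilde\rho^{(ij)}$. Group the times into pairs $\{2m-1,2m\}$, and for $m\ne n$ put
$$b^i_{mn}=h^i_{2m-1,2n-1}-h^i_{2m-1,2n}-h^i_{2m,2n-1}+h^i_{2m,2n}.$$
This is unchanged if $h^i$ is replaced by $\tilde h^i$, and $\|b^i_{mn}\|_2=2$.

**Lemma 1.** *Assume (M$_3$).*

*(i) $\hat z$ is an edge family, and $c\le\mathbb E\hat z_{ij}^2=2T/(T-3)+O(T^{-2})$.*

*(ii) $\hat z=U(\epsilon^T)+T^{-1/2}V(\epsilon^T)+z'+z''$ for edge families with $\|z'\|_2\le C/T$ and $\|z''\|_2\le CT^{-3/2}$, where $z'$ has time-degree at most $12$. Under (M$_\infty$), $T(z'+z'')$ is bounded.*

*(iii) $\|b^i_{mn}(r_i-1)\|_3\le CT^{-1/2}$. Under (M$_\infty$), $\|b^i_{mn}r_i\|_p\le C_p$ for every $p$.*

*Proof.* We omit $i$ when only one region is involved. By (2.7), $\nu^2$ is $(T-3)/(T-1)$ times a $U$-statistic with kernel $b_{12}^2/4$. This kernel has mean one and bounded third moment. Hoeffding's decomposition and (2.3) give
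$$\nu^2=1+\ell+\zeta,\qquad\ell=\frac2T\sum_s\psi(X_s),\qquad|\ell|\le C,\quad\|\ell\|_p\le C_pT^{-1/2},\quad\|\zeta\|_3\le C/T.$$
Hoeffding's inequality, applied to the kernel truncated at a large constant, gives
$$\mathbb P(\nu^2<1/2)\le Ce^{-cT}. \tag{2.8}$$
Also $\|\omega\|_{3/2}\le CT^{-2}$. Thus $\Theta=\ell^6+|\zeta|^3+\omega^{3/2}$ has $\mathbb E\Theta\le CT^{-3}$. Outside the event $\mathcal E=\{|\ell|+|\zeta|+\omega\le1/2\}$ we have $\Theta\ge c$.

(i) The law of $r\tilde h$ is permutation invariant. So its mean is zero, and by Schur's lemma its covariance operator is
$$\Sigma=\frac{\mathbb E\omega r^2}{T-1}P_1+\frac{2\,\mathbb E\nu^2r^2}{T(T-3)}P_2. \tag{2.9}$$
Since $\omega r^2\le2\omega+C\Theta$, we get $\mathbb E\omega r^2\le CT^{-2}$ and $\mathbb E\nu^2r^2=1-O(T^{-2})$. Moreover
$$1/3\le\mathbb E\nu^2\le\|\nu r\|_2\,\|\nu\|_6\,\|(\nu^2+\omega)^{1/2}\|_3,$$
so $\|\nu r\|_2\ge c$ for all $T\ge4$. Now use $\mathbb E\hat z_{ij}^2=T^2\operatorname{tr}\Sigma_i\Sigma_j$.

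(ii) Put $\xi_{ij}=T\langle P_2h^i,P_2h^j\rangle$, and let $f_i$ be a symmetric function of the $i$th series. The same invariance shows that $(\xi_{ij}f_if_j)$ is an edge family, and that
$$\|\xi_{ij}f_if_j\|_2\le C\|\nu_if_i\|_2\|\nu_jf_j\|_2,\qquad\|\hat z_{ij}-\xi_{ij}r_ir_j\|_2\le CT^{-3/2}. \tag{2.10}$$
Let $\bar r=1-\ell/2-\zeta/2+3\ell^2/8$. On $\mathcal E$, Taylor's formula gives $|r-\bar r|\le C(|\ell|^3+|\ell\zeta|+\zeta^2+\omega)$. Off $\mathcal E$,
$$\nu^2(r-\bar r)^2\le2+2\nu^2\bar r^2\le C(1+|\zeta|^3).$$
In both cases $\nu^2(r-\bar r)^2\le C\Theta$. By (2.10), $z''_{ij}=\hat z_{ij}-\xi_{ij}\bar r_i\bar r_j$ has the required norm.

The variable $\xi_{ij}\bar r_i\bar r_j$ has time-degree at most $12$. By (2.10) and $\|\nu\|_6\le C$, it is within $C/T$ in $L^2$ of $\xi_{ij}(1-\ell_i/2-\ell_j/2)$. By (2.7) and (2.3), $\xi=U(\epsilon^T)-2T^{-1/2}U^*(\epsilon^T)+O(1/T)$ in $L^6$. Hence, in $L^2$,
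$$\xi_{ij}(1-\ell_i/2-\ell_j/2)=U_{ij}(\epsilon^T)+T^{-1/2}V_{ij}(\epsilon^T)+O(1/T).$$
This proves the decomposition.

Under (M$_\infty$), the last display, $\zeta=O(1/T)$ and $\omega=O(T^{-2})$ hold in every $L^p$. When $\nu_i^2,\nu_j^2\ge1/2$, we have $|r-1+\ell/2|\le C(\ell^2+|\zeta|+\omega)$ in both regions, and $|\hat z_{ij}-\xi_{ij}r_ir_j|\le2T\sqrt{\omega_i\omega_j}$. On the complement use (2.8) and $|\hat z_{ij}|\le T$.

(iii) If $\nu^2\ge1/2$, then $r\le\sqrt2$ and $|r-1|\le C\Theta^{1/6}$. In all cases $|b_{mn}|r\le4T$. Apply Hölder's inequality and (2.8). ∎

### 2.5 Averaging over regions

**Lemma 2.** *Let $z^1,\dots,z^l$ be bounded edge families, $l\in\{2,4\}$. Let $S=\sum_j\sigma_j^{2-l}[z^1]_j\cdots[z^l]_j$, the sum being over any set of regions. Then $|\mathbb ES|\le C$ and $\|S-\mathbb ES\|_p\le C_p\alpha$.*

*Proof.* The first bound follows from (2.1) and (2.6). Resampling $\mathcal X_i$ changes the $j$th term by at most $C_pa_{ij}\sigma_j$ in $L^p$ if $j\ne i$, and the $i$th term by at most $C_p\sigma_i^2$. Burkholder's inequality for the Doob martingale therefore gives
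$$\|S-\mathbb ES\|_p^2\le C_p\sum_i\big((A\sigma)_i+\sigma_i^2\big)^2\le C_p\alpha^2.\qquad∎$$

**Lemma 3.** *There are $c_1,\alpha_0>0$ such that the following hold for every $q\ge1$ and $|t|\le c_1/\alpha$.*

*(i) Let $I',J'$ be disjoint, and let $z$ be a bounded edge family supported on the edges between them, with $\mathbb E[z]^2\ge c$. Let $G$ and $G'$ be real functions of $(\mathcal X_i)_{i\in I'}$ and $(\mathcal X_j)_{j\in J'}$ respectively. Then*
$$|\mathbb Ee^{\mathrm i(t[z]+G+G')}|\le C_q(1+|t|)^{-q}.$$

*(ii) Let $\alpha\le\alpha_0$, let $z$ be proper, and let $Y$ have region-degree at most $16$. For every $i$ and $\theta\in[0,1]$,*
$$|\mathbb EYe^{\mathrm it([z]-\theta[z]_i)}|\le C_q\|Y\|_1(1+|t|)^{-q}.$$

*Proof.* (i) Attach an independent copy $\mathcal X_i'$ to each $i\in I'$, and put $\bar z_{ij}=z_{ij}(\mathcal X_i,\mathcal X_j)-z_{ij}(\mathcal X_i',\mathcal X_j)$. Let $\mathbb E_j$ integrate out $\mathcal X_j$. By Cauchy–Schwarz, the square of the left side is at most $\mathbb E\prod_{j\in J'}|\mathbb E_je^{\mathrm it[\bar z]_j}|$.

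A centred variable $Z$ satisfies $|\mathbb Ee^{\mathrm itZ}|^2\le1-t^2\mathbb EZ^2+t^4\mathbb EZ^4$. So the product is at most
$$\exp\{-\tfrac12t^2(H_2-t^2\alpha^2H_4)\},\qquad H_l=\sum_{j\in J'}\sigma_j^{2-l}\,\mathbb E_j[\bar z]_j^l.$$
Here $\mathbb EH_2=2\mathbb E[z]^2$. Each $H_l$ is a conditional expectation of a sum covered by Lemma 2. Hence $H_2\ge c$ and $H_4\le C$, except with probability $C_q\alpha^{2q}$. For small $c_1$, the expected product is at most $e^{-ct^2}+C_q\alpha^{2q}$. This suffices, since $\alpha\le C/(1+|t|)$.

(ii) Assign the regions independently and uniformly to $34$ classes $I_b,J_b$, $1\le b\le17$. Each sum $\sum_{I_b\times J_b}a_{jj'}^2$ has mean $2/34^2$. By the Efron–Stein inequality its variance is at most $\sum_j\sigma_j^4\le2\alpha^2$. For small $\alpha_0$, some assignment therefore makes all these sums at least $c$, even after region $i$ is removed.

Apply (2.4) with the blocks $(I_b\cup J_b)\setminus\{i\}$. For each $b$, condition on the regions outside the block and use (i). ∎

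### 2.6 Exchanging time points

Lemma 3 reaches frequencies of order $1/\alpha$, whereas we need $T/\alpha$. Given signs $\eta_{im}$, exchange $X_{i,2m-1}$ and $X_{i,2m}$ whenever $\eta_{im}=-1$. This preserves the law of the data and leaves every $r_i$ fixed.

Expanding each $2\times2$ block of the arrays shows that $\hat z_{ij}$ becomes a polynomial of degree at most two in the products $\eta_{im}\eta_{jm}$. Its quadratic part is
$$\frac{r_ir_j}{2(T-1)}\sum_{m<n}b^i_{mn}b^j_{mn}\,\eta_{im}\eta_{jm}\eta_{in}\eta_{jn}. \tag{2.11}$$
The same holds for $U_{ij}(\epsilon)$, with the leading factor replaced by $e^2/2$, if only pairs on which $\epsilon$ has a common value $e$ are exchanged.

In this subsection $\eta_{im}=\eta_m$ for $i\in I$, with independent uniform signs $\eta_m$, and $\eta_{jm}=1$ for $j\in J$. The relevant coefficients are then
$$B^0_{mn}=\sum_{I\times J}a_{ij}b^i_{mn}b^j_{mn},\qquad B^1_{mn}=\sum_{I\times J}a_{ij}r_ir_jb^i_{mn}b^j_{mn}.$$
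Both $b^i_{mn}$ and $r_ib^i_{mn}$ are centred, because one exchange reverses their sign. So (2.6) and Lemma 1(iii) give
$$\|B^0_{mn}\|_6\le C,\qquad\|B^1_{mn}-B^0_{mn}\|_3\le CT^{-1/2}. \tag{2.12}$$

We take $T$ large and treat two cases together.

- **Case (a):** (M$_3$) and (E) hold. Put $k=25$, and let $\Lambda$ be a small constant.
- **Case (b):** (M$_\infty$) holds and $T^{-1/14}\le\alpha\le\alpha_0$, with $\alpha_0$ small. Put $k=36$ and $\Lambda=c_1/\alpha$.

In both cases set $\gamma=k/4$.

Let $T/300\le N\le T/4$. Consider matrices $B$ with rows $1\le m\le N$ and columns $N<n\le2N$. Form $\lfloor N/k\rfloor$ disjoint groups of $k$ columns, and let $B_g$ be the submatrix of group $g$. The function
$$\Xi_g(\mathbf x)=\operatorname{dist}(B_g\mathbf x,2\pi\mathbb Z^N),\qquad\mathbf x\in\mathbb R^k,$$
is even and subadditive. Call $B$ *spread* if at least $cT$ groups satisfy
$$\Xi_g(\mathbf x)\ge c\sqrt T\min(|\mathbf x|,1)\qquad\text{for all }|\mathbf x|\le\Lambda. \tag{2.13}$$

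**Lemma 4.** *In both cases, $B^0$ is spread with probability at least $1-Ce^{-cT}$, and $B^1$ is spread with probability at least $1-C\Lambda^3T^{-3/2}$.*

*Proof.* Fix a group, and let $\mathbb E'$ be expectation given the observations in its $k$ time pairs. The rows $\mathbf b_m$ of $B^0_g$ are conditionally i.i.d. We first find a constant $\varrho\le\Lambda/2$ such that, with probability at least $c$,
$$\mathbb E'|\mathbf b_1|^3\le C,\qquad\mathbb E'(1-\cos\mathbf b_1\!\cdot\mathbf x)\ge c\quad\text{for all }\varrho\le|\mathbf x|\le\Lambda. \tag{2.14}$$
By (2.12), the first inequality fails with arbitrarily small probability when $C$ is large.

*Case (a).* The eigenfunction expansions give $B^0_{mn}=\sum_\iota\mu_\iota\phi_\iota(m)\phi_\iota(n)$. Here $\iota=(i,j,l,l')$ with $(i,j)\in I\times J$, $\mu_\iota=4a_{ij}\lambda_{il}\lambda_{jl'}$, and the variables
$$\phi_\iota(m)=\tfrac12\{e_{il}(X_{i,2m-1})-e_{il}(X_{i,2m})\}\{e_{jl'}(X_{j,2m-1})-e_{jl'}(X_{j,2m})\}$$
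are orthonormal. Let $H=\mathbb E'\mathbf b_1\mathbf b_1^\top$. By the Cauchy–Binet formula,
$$\mathbb E\det H=25!\sum_{|S|=25}\prod_{\iota\in S}\mu_\iota^2\ge25!\,(8\lambda^4)^{25}.$$
For the inequality, keep the sets containing one index for each $(l,l')\in\{1,\dots,5\}^2$.

The diagonal entries of $H$ are independent and bounded in $L^2$, so Hadamard's inequality gives $\|\det H\|_2\le C$. By the Paley–Zygmund inequality, with probability at least $c$ we have both $\det H\ge c$ and $\mathbb E'|\mathbf b_1|^3\le C$. The least eigenvalue of $H$ is then at least $c$. Since $1-\cos y\ge y^2/2-|y|^3/6$, (2.14) holds with $\Lambda=2\varrho$ small.

*Case (b).* Put $\Phi(\mathbf x)=\mathbb E'e^{\mathrm i\mathbf b_1\cdot\mathbf x}$. We have $(\mathbf b_1-\mathbf b_2)\cdot\mathbf x=|\mathbf x|[z]$ for a bounded edge family supported on $I\times J$, with $\mathbb Ez_{ij}^2=32$ there. Lemma 3(i) gives
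$$\mathbb E|\Phi(\mathbf x)|^2\le C(1+|\mathbf x|)^{-k-1},\qquad|\mathbf x|\le\Lambda.$$
On the first event in (2.14), $\Phi$ has a bounded Lipschitz constant. Take a maximal separated subset of the annulus $\varrho\le|\mathbf x|\le\Lambda$, with small constant spacing. The probability that $|\Phi|>1/2$ at one of its points is at most $C/\varrho$. Choose $\varrho$ large, and then $\alpha_0$ so small that $\Lambda\ge2\varrho$. With probability at least $1/2$, the first inequality in (2.14) holds and $|\Phi|\le3/4$ on the annulus. This gives (2.14).

*Both cases.* The events (2.14) are independent across groups. So they hold for at least $cT$ groups, except with probability $Ce^{-cT}$.

For such a group and a large constant $C'$, the function $(1-\cos\mathbf b_m\cdot\mathbf x)1_{|\mathbf b_m|\le C'}$ is $C'$-Lipschitz and has conditional mean at least $c$ on the annulus. Apply Hoeffding's inequality to its sum over $m$, at each point of a net with $O(\Lambda^k)$ points. Since $\Lambda\le CT^{1/14}$, outside an event of probability $Ce^{-cT}$ all these groups satisfy
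$$\Xi_g(\mathbf x)\ge c_0\sqrt T,\qquad\varrho\le|\mathbf x|\le\Lambda, \tag{2.15}$$
for a constant $c_0>0$. For $0<|\mathbf x|<\varrho$, use $\Xi_g(\mathbf x)\ge\Xi_g(l\mathbf x)/l$ with $l=\lceil\varrho/|\mathbf x|\rceil$. Hence $B^0$ is spread.

Passing to $B^1$ changes the left side of (2.15) by at most $\Lambda\|B^1_g-B^0_g\|_F$. By (2.12), this exceeds $c_0\sqrt T/2$ with probability at most $C\Lambda^3T^{-3/2}$. Markov's inequality for the number of such groups finishes the proof. ∎

**Lemma 5.** *Let $P(\eta)$ be a real polynomial of degree at most two. Suppose its coefficients of $\eta_m\eta_n$, $m\le N<n\le2N$, form a spread matrix $B$. Put $\varphi(\theta)=|\mathbb Ee^{\mathrm i\theta P(\eta)}|$. For $\theta=\theta_1-\theta_2\ne0$,*
$$\varphi(\theta_1)\varphi(\theta_2)\le C\Big(\frac{|\theta|}\Lambda+\frac1{T|\theta|}+\frac1{\sqrt T}\Big)^\gamma.$$

*Proof.* The left side is $|\mathbb E\exp\{\mathrm i\theta_1P(\eta)-\mathrm i\theta_2P(\eta')\}|$, where $\eta'$ is an independent copy. Condition on the set of $m\le2N$ with $\eta_m=\eta_m'$, and on all signs outside this set. In the remaining signs, the quadratic coefficients of the exponent are $\theta$ times those of $P$.

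Apply (2.5) to the row signs and the column signs, and then use Jensen's inequality. This gives
$$\{\varphi(\theta_1)\varphi(\theta_2)\}^4\le\mathbb E\exp(4\mathrm i\theta\,\delta^\top B\delta')=\mathbb E\prod_n\chi\big(4\theta(B^\top\delta)_n\big).$$
The coordinates of $\delta,\delta'$ are i.i.d. with characteristic function $\chi(y)=\frac34+\frac14\cos y$. Note that $0<\chi(y)\le\exp\{-c\operatorname{dist}(y,2\pi\mathbb Z)^2\}$.

Keep only the $K\asymp T$ groups satisfying (2.13). By Hölder's inequality, for one of them the last expectation is at most
$$\mathbb E\prod_{n\in g}\chi\big(4\theta(B^\top\delta)_n\big)^K=\mathbb E\exp(4\mathrm i\theta\,\delta^\top B_g\mathbf S)\le\mathbb E\exp\{-c\,\Xi_g(4\theta\mathbf S)^2\}.$$
Here $\mathbf S\in\mathbb Z^k$ has independent coordinates, each a sum of $K$ copies of $\delta_1$. It satisfies the usual local bound $\mathbb P(\mathbf S=\mathbf y)\le CT^{-k/2}e^{-c|\mathbf y|^2/T}$.

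Tile $\mathbb R^k$ by cubes of side $D=\min\{\sqrt T,\Lambda/(4\sqrt k|\theta|)\}$. The suprema of the local bound over the cubes sum to at most $CD^{-k}$. In a given cube, let the lattice point $\mathbf y_0$ minimize $\Xi_g(4\theta\mathbf y)$. Subadditivity gives $\Xi_g(4\theta\mathbf y)\ge\frac12\Xi_g(4\theta(\mathbf y-\mathbf y_0))$. By (2.13), the sum of $\exp\{-c\,\Xi_g(4\theta\mathbf y)^2\}$ over that cube is at most
$$\sum_{|\mathbf y|_\infty\le\sqrt T}e^{-cT\min(\theta^2|\mathbf y|^2,1)}\le C\Big(1+\frac1{|\theta|\sqrt T}\Big)^k.$$
Multiply by $CD^{-k}$, use $\Lambda\ge c$, and take fourth roots. ∎

Call $\epsilon$ *$T$-regular* if $|\epsilon|\le2$ and at least $T/5$ of its coordinates share one of the four values $\pm T^{-1/2}$, $\pm(2T)^{-1/2}$. Write $f_Z$ for the characteristic function of $Z$.

**Lemma 6.** *In both cases the following hold.*

*(i) If $\epsilon$ is $T$-regular, $Y$ has time-degree at most $12$, and $|t|\le\sqrt T$, then*
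$$|\mathbb EYe^{\mathrm it[U(\epsilon)]}|\le C\|Y\|_1(1+|t|)^{-\gamma}.$$

*(ii) If $M=T\Lambda$ and $1\le t_0\le M$, then*
$$\int_{t_0}^M|f_{[\hat z]}(t)|\,\frac{dt}t\le C(t_0^{-\gamma}+M^{-1}).$$

*Proof.* (i) Among the times sharing a value $e$, choose $13$ disjoint blocks of $2\lfloor T/260\rfloor$ pairs, and apply (2.4). Exchanges within block $b$ leave $Y_b$ fixed. They turn $[U(\epsilon)]$ into a polynomial with quadratic coefficients $e^2B^0_{mn}/2$. The event that this $B^0$ is spread is independent of $Y_b$. Now use Lemma 4, and Lemma 5 with $\theta_1=te^2/2$ and $\theta_2=0$.

(ii) Given the data, let $\varphi(t)$ be the modulus of the characteristic function of $[\hat z]$ under random exchanges. Then $|f_{[\hat z]}|\le\mathbb E\varphi$. The event that $B^1$ is not spread contributes at most $C\Lambda^3T^{-3/2}\log M\le C/M$.

Suppose $B^1$ is spread. Replace $\varphi$ by zero wherever $\varphi\le C'T^{-\gamma/4}$. This changes the integral by at most $C/M$. If $C'$ is large, the term $T^{-1/2}$ in Lemma 5 can then be absorbed, and (2.11) gives
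$$\varphi(t)\varphi(t')\le C\big(|t-t'|/M+1/|t-t'|\big)^\gamma.$$
Taking $t'=0$ bounds the contribution of $t\le\sqrt M$ by $Ct_0^{-\gamma}$. It also gives $\varphi\le C(H/M)^\gamma$ on $[H,2H]$ when $\sqrt M/2\le H\le M$.

Two points of $\{\varphi>y\}$ are at distance at most $Cy^{-2/\gamma}$ or at least $cMy^{2/\gamma}$. So this set meets $[H,2H]$ in measure at most $Cy^{-2/\gamma}(1+HM^{-1}y^{-2/\gamma})$. Since $\gamma>4$, integration in $y$ gives
$$\int_H^{2H}\varphi(t)\,\frac{dt}t\le\frac CM\Big(\frac HM\Big)^{\gamma-4}.$$
Sum over $H=M/2,M/4,\dots$ in the stated range. ∎

### 2.7 Comparing two series lengths

Call a function $\Psi$ of finite real vectors *admissible* if it is smooth and symmetric, is unchanged by appending a zero coordinate, and satisfies $\partial_s\Psi=0$ wherever $\epsilon_s=0$.

Given enough moments, the expectation of $e^{\mathrm it[U(\epsilon)]}$ times a polynomial in $[U(\epsilon)]$ and $[V(\epsilon)]$ is admissible. Indeed, at $\epsilon_s=0$, the families $U$ and $V$ do not involve time $s$, while $\partial_sU$ and $\partial_sV$ have mean zero in the observations at that time. Sums and products of admissible functions are admissible.

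**Lemma 7.** *Let $\Psi$ be admissible and $T\ge10$.*

*(i) If $\Psi(-\epsilon)=-\Psi(\epsilon)$, and the third partial derivatives are bounded by $K$ at $T$-regular vectors, then $|\Psi(\epsilon^T)|\le CKT^{-1/2}$.*

*(ii) If $\Psi(-\epsilon)=\Psi(\epsilon)$, and the fourth and sixth partial derivatives are bounded by $K$ at $T$-regular vectors, then $|\Psi(\epsilon^T)-\Psi(\epsilon^{2T})|\le CK/T$.*

*Proof.* Put $e=T^{-1/2}$. All vectors on the segments used below are $T$-regular, because $(T-2)/4\ge T/5$.

(i) Reverse the signs of the coordinates one at a time. Since $\partial_s\Psi=0$ at $\epsilon_s=0$, each reversal changes $\Psi$ by at most $Ke^3/3$. The total change is $-2\Psi(\epsilon^T)$.

(ii) Pass from $\epsilon^T$ to $\epsilon^{2T}$ in $T$ steps, each replacing $(e,0,\epsilon')$ by $(e/\sqrt2,e/\sqrt2,\epsilon')$. Expand in the first two coordinates about $(0,0)$. The linear terms and the mixed terms of orders two and three vanish. The pure quadratic terms agree. So one step changes $\Psi$ by at most
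$$Ce^3|\partial_1^3\Psi(0,\epsilon')|+CKe^4.$$
The function $\partial_1^3\Psi(0,\cdot)$ is odd and admissible, and $\epsilon'$ has at most $2T$ coordinates. The argument for (i) bounds it by $CKe$. Each step therefore costs at most $CK/T^2$. ∎

## 3 The $S_B$ measure of association

The spatial Bergsma statistic is $\tilde S_B=S_0^{-1}\sum_{i<j}(w_{ij}+w_{ji})\tilde\rho^{(ij)}$. Define
$$Q=\frac{S_0}{\sqrt{S_1}}\,T\tilde S_B=[\hat z],\qquad L=\sum_{i<j}a_{ij}\sum_{l,l'}\lambda_{il}\lambda_{jl'}(Z_{il,jl'}^2-1),$$
where the $Z_{il,jl'}$ are i.i.d. standard normal. In our normalization, $L$ is the limit stated by Kappara et al. (2023), and $\operatorname{Var}L=2$. Put $\tau=(\operatorname{Var}Q/2)^{1/2}$. By Lemma 1(i),
$$c\le\tau^2=\frac T{T-3}+O(T^{-2}). \tag{3.1}$$

### 3.1 Distribution of $\tilde S_B$ under spatial independence

Let $d_K$ denote Kolmogorov distance. If $L$ has a density bounded by $C$, Esseen's smoothing inequality gives, for every $M>0$,
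$$d_K(Z,L)\le C\int_0^M|f_Z(t)-f_L(t)|\,\frac{dt}t+\frac CM. \tag{3.2}$$
We first record what averaging over time gives by itself.

**Proposition 1.** *In cases (a) and (b), $|f_L(t)|+|f_L'(t)|\le C(1+|t|)^{-\gamma}$ for all $t$. For large $T$ and $|t|\le\sqrt T$,*
$$|f_Q(t)-f_L(t)|+|f_Q(t)-f_L(\tau t)|\le\frac{C|t|}T(1+|t|)^{5-\gamma}+\frac{C(|t|+|t|^3)}{T^{3/2}}. \tag{3.3}$$
*Under (M$_3$) and (E), both $d_K(Q,L)$ and $d_K(Q/\tau,L)$ are at most $C/T$ for all $T\ge4$.*

*Proof.* For fixed $W$, the classical limit theorem for degenerate $U$-statistics gives $[U(\epsilon^T)]\to L$ in distribution; the argument is recalled in Section 3.3. The sequence is bounded in $L^2$. Apply Lemma 6(i) with $Y=1$ and $Y=[U(\epsilon^T)]$, and let $T\to\infty$. This gives the first bound.

Put $\Psi(\epsilon)=\mathbb Ee^{\mathrm it[U(\epsilon)]}$. A derivative of order between one and six is a sum of boundedly many terms $(\mathrm it)^l\mathbb EYe^{\mathrm it[U(\epsilon)]}$. Here $1\le l\le6$, and $Y$ is a product of $l$ derivatives of $[U]$. Thus $\|Y\|_1\le C$, and $Y$ has time-degree at most $12$. Lemmas 6(i) and 7(ii), applied at $T,2T,4T,\dots$, give
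$$|\Psi(\epsilon^T)-f_L(t)|\le C|t|(1+|t|)^{5-\gamma}/T.$$
Write $Q_0=[U(\epsilon^T)]$ and $Q_1=[V(\epsilon^T)]$. The function $\mathbb E[V(\epsilon)]e^{\mathrm it[U(\epsilon)]}$ is odd. Lemmas 6(i) and 7(i) likewise give
$$|\mathbb EQ_1e^{\mathrm itQ_0}|\le CT^{-1/2}(1+|t|)^{3-\gamma}.$$
By Lemma 1(ii), (2.6) and Taylor's formula,
$$f_Q(t)=\mathbb Ee^{\mathrm itQ_0}\Big(1+\frac{\mathrm itQ_1}{\sqrt T}-\frac{t^2Q_1^2}{2T}+\mathrm it[z']\Big)+O\big((|t|+|t|^3)T^{-3/2}\big).$$
Lemma 6(i) bounds the terms containing $Q_1^2$ and $[z']$. Also $|f_L(\tau t)-f_L(t)|\le C|t|(1+|t|)^{-\gamma}/T$ by (3.1). This proves (3.3).

In case (a), $\gamma=25/4$. Apply (3.2) with $M=T\Lambda$, both to $L$ and to $\tau L$. Use (3.3) below $t_0=T^{1/6}$. Above $t_0$, use Lemma 6(ii) and the decay of $f_L$. Each contribution is $O(1/T)$. Bounded $T$ is covered by enlarging $C$. ∎

The main result gains a further factor $\alpha$.

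**Theorem 1.** *Let the $X_{is}$ be independent with $X_{is}\sim F_i$, and assume (M$_\infty$) and (E). For every $T\ge4$, every $R\ge2$ and every $W$,*
$$\sup_x\left|\mathbb P\left(\frac{\tilde S_B}{\sqrt{\operatorname{Var}\tilde S_B}}\le x\right)-\mathbb P\left(\frac L{\sqrt2}\le x\right)\right|\le\frac{C\alpha}T.$$
*The constant depends only on $\lambda$ and the $\beta_p$. There is an $\alpha_0>0$, depending only on the $\beta_p$, such that (E) is not needed when $\alpha\le\alpha_0$.*

*Proof.* The left side is $d_K(Q/\tau,L)$. If $\alpha>\alpha_0$, Proposition 1 gives the result. So assume $\alpha\le\alpha_0$; we shall not use (E) again.

The law of $L$ does not depend on $T$, and case (b) applies for all sufficiently large $T$. Hence $|f_L(t)|\le C(1+|t|)^{-9}$, so $L$ has a bounded density and (3.2) is available.

*Step 1: frequencies $|t|\le c_1/\alpha$.* For a bounded edge family $z$, write $Z=[z]$ and $Z_i=[z]_i$, and define
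$$\mathcal R_t(z)=f_Z'(t)+t\,(\mathbb EZ^2)f_Z(t).$$
We have $Z=\frac12\sum_iZ_i$. Also $\mathbb EZ_ie^{\mathrm it(Z-Z_i)}=0$, because $Z-Z_i$ does not involve $\mathcal X_i$. Therefore
$$f_Z'(t)=\frac{\mathrm i}2\sum_i\mathbb EZ_i\big(e^{\mathrm itZ}-e^{\mathrm it(Z-Z_i)}\big).$$
Put $\Gamma=\frac12\sum_i(Z_i^2-\mathbb EZ_i^2)$. Taylor's formula gives the identity
$$\mathcal R_t(z)=-t\,\mathbb E\Gamma e^{\mathrm itZ}+\frac{\mathrm it^2}2\sum_i\int_0^1(1-\theta)\,\mathbb EZ_i^3e^{\mathrm it(Z-\theta Z_i)}\,d\theta. \tag{3.4}$$

Differentiate (3.4) at a proper $z$ in at most six bounded directions. Three kinds of factor appear.

- $\Gamma$ and its derivatives have region-degree at most $3$. Their $L^2$ norms are at most $C\alpha$, by Lemma 2.
- $Z_i^3$ and its derivatives have region-degree at most $4$. Their $L^2$ norms are at most $C\sigma_i^3$, and $\sum_i\sigma_i^3\le2\alpha$.
- Each derivative of an exponential contributes $\mathrm it$ times a variable of region-degree at most $2$ with bounded moments.

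The total region-degree is at most $16$. Lemma 3(ii) absorbs the powers of $t$. So for proper $z$ and bounded $z^1,\dots,z^l$,
$$|D^l\mathcal R_t(z)(z^1,\dots,z^l)|\le C\alpha,\qquad0\le l\le6,\quad|t|\le c_1/\alpha. \tag{3.5}$$

We now carry out the comparison over time for $\mathcal R_t$, so that every error term keeps the factor $\alpha$. Let $T$ be large, and put
$$\Psi_0(\epsilon)=\mathcal R_t(U(\epsilon)),\qquad\Psi_1(\epsilon)=D\mathcal R_t(U(\epsilon))(V(\epsilon)).$$
By the definition of $\mathcal R_t$, both are admissible. The first is even and the second is odd. At $T$-regular vectors $U(\epsilon)$ is proper, since $\mathbb EU_{ij}(\epsilon)^2=2\sum_{s\ne u}\epsilon_s^2\epsilon_u^2$.

By (3.5) and the chain rule, Lemma 7 applies with $K=C\alpha$. Summing part (ii) over $T,2T,4T,\dots$ and using part (i), we obtain
$$|\Psi_0(\epsilon^T)-f_L'(t)-2tf_L(t)|\le C\alpha/T,\qquad|\Psi_1(\epsilon^T)|\le C\alpha T^{-1/2}.$$

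By Lemma 1(ii) and (3.1), $\hat z/\tau=U(\epsilon^T)+T^{-1/2}V(\epsilon^T)+T^{-1}z^\circ$ with $z^\circ$ bounded. For large $T$, every family on the segment from $U(\epsilon^T)$ to $\hat z/\tau$ is proper. Taylor's formula and (3.5) give
$$\mathcal R_t(\hat z/\tau)=\Psi_0(\epsilon^T)+T^{-1/2}\Psi_1(\epsilon^T)+O(\alpha/T).$$
Let $G=f_{Q/\tau}-f_L$. Since $\mathbb E(Q/\tau)^2=2$, we have shown that
$$|G'(t)+2tG(t)|\le C\alpha/T,\qquad|t|\le c_1/\alpha. \tag{3.6}$$
For $4\le T<T_0$, the family $\hat z/\tau$ is proper by Lemma 1(i). Then (3.6) follows directly from (3.5) with $l=0$, applied to $\hat z/\tau$ and to $U(\epsilon^n)$ as $n\to\infty$.

As $G(0)=0$, solving (3.6) gives
$$|G(t)|\le\frac{C\alpha}T\int_0^te^{s^2-t^2}\,ds\le\frac{C\alpha}T\min(t,1/t),\qquad0<t\le c_1/\alpha.$$
Hence
$$\int_0^{c_1/\alpha}|G(t)|\,\frac{dt}t\le\frac{C\alpha}T. \tag{3.7}$$
For $T<T_0$ the theorem now follows from (3.2). For large $T$, a change of variable shows that it remains to find $M\asymp T/\alpha$ with
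$$\int_{c_1/(\tau\alpha)}^M|f_Q(t)-f_L(\tau t)|\,\frac{dt}t\le\frac{C\alpha}T. \tag{3.8}$$

*Step 2: proof of (3.8) when $\alpha\ge T^{-1/14}$.* We are in case (b), with $\gamma=9$. Take $M=T\Lambda$ and $t_0=T^{1/7}$. Use (3.3) below $t_0$. Above $t_0$, use Lemma 6(ii) and the decay of $f_L$. The integral is at most
$$C\big(\alpha^3/T+T^{-15/14}+T^{-9/7}+M^{-1}\big)\le C\alpha/T.$$

*Step 3: proof of (3.8) when $\alpha<T^{-1/14}$.* Now let all the signs $\eta_{im}$ be independent. Fix an integer $1\le N\le T/4$, and exchange only within the first $2N$ pairs. Divide the signs into four sets, according to whether the region is in $I$ or $J$, and whether $m\le N$ or $m>N$.

Apply (2.5) with $d=4$ conditionally on the data, and then Jensen's inequality. Only the monomials in (2.11) that meet all four sets survive. Thus
$$|f_Q(t)|^{16}\le\mathbb Ee^{\mathrm it'[z^*]},\qquad t'=\frac{tN}{2(T-1)},$$
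where $z^*$ is supported on $I\times J$ and, with $\delta_{im}=\eta_{im}-\eta'_{im}$,
$$z^*_{ij}=\frac{r_ir_j}N\sum_{m\le N<n\le2N}b^i_{mn}b^j_{mn}\,\delta_{im}\delta_{in}\delta_{jm}\delta_{jn}.$$
Attach the variables $\delta_{im}$ to region $i$. Then $z^*$ is an edge family. It is bounded uniformly in $N$, by Lemma 1(iii) and by (2.3) applied conditionally on the data. By orthogonality and Lemma 1(iii),
$$\|z^*_{ij}\|_2=4\|r_ib^i_{12}\|_2\|r_jb^j_{12}\|_2\ge c\qquad\text{on }I\times J.$$
So Lemma 3(i) applies to $z^*$ for $|t'|\le c_2/\alpha$, where $c_2$ does not depend on $N$.

Take $M=c_2T/\alpha$. For $t$ in the range of (3.8), choose the largest $N\le T/4$ for which $t'\le c_2/\alpha$. Then $N\ge1$ and
$$t'\ge\min\{c_2/(2\alpha),\,t/16\}\ge c/\alpha.$$
Hence $|f_Q(t)|\le C_q\alpha^q$ for every $q$.

The same bound holds for $|f_L(\tau t)|$. Indeed, $|f_L(t)|$ is a product of factors $(1+4\mu^2t^2)^{-1/4}$, so it decreases for $t>0$. At $t=c_1/\alpha$, apply Lemma 3(ii) to $U(\epsilon^n)$ and let $n\to\infty$.

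With $q=29$, the integral in (3.8) is at most $C\alpha^{29}\log T\le C\alpha/T$. Now (3.2), (3.7) and (3.8) prove the theorem. ∎

Only finitely many of the $\beta_p$ enter the proof. The hypotheses hold whenever the marginals are location-scale versions of finitely many laws, each with all moments and at least six support points. This includes the six laws simulated by Kappara et al. (2023), as well as Poisson and negative binomial laws. By (3.1), replacing $\tau$ with $\sqrt{T/(T-3)}$ adds at most $CT^{-2}$ to the error.

As a special case, let $W$ be the row-standardized adjacency matrix of a graph whose degrees lie between $1$ and $\Delta$. The row sums of $W+W^\top$ are at most $\Delta+1$, and $S_1\ge\sum_{i,j}w_{ij}^2\ge R/\Delta$. Therefore
$$d_K(Q/\tau,L)\le\frac{C\Delta^{3/2}}{T\sqrt R}.$$

For general $W$, the variable $L$ is a sum of independent terms, one for each edge. Theorem 1 and the classical Berry–Esseen theorem thus give
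$$d_K\Big(\tilde S_B\big/\sqrt{\operatorname{Var}\tilde S_B},\,N(0,1)\Big)\le C\Big(\frac\alpha T+\sum_{i<j}a_{ij}^3\Big).$$
For equal weights this is $C(T^{-1}+R^{-1})$.

### 3.2 Optimality of the bound

Divide $R=Kn$ regions into $K$ groups of size $n$. Let $w_{ij}=1/(n-1)$ for distinct regions in the same group, and $w_{ij}=0$ otherwise. Then $\alpha\to\sqrt{2/K}$ as $n\to\infty$.

**Theorem 2.** *Let the regions be independent, with a common non-degenerate law $F$ that has a finite third moment. There are $c,T_0>0$, depending only on $F$, such that for all $T\ge T_0$ and $K\ge1$,*
$$\liminf_{n\to\infty}\,\inf_{v>0}d_K(vQ,L)\ge\frac c{T\sqrt K}.$$

*Proof.* Put $\varepsilon=1/(T\sqrt K)$. As $n\to\infty$, $L/\sqrt2$ converges to a standard normal variable $Z$.

The arrays $H_i=r_i\tilde h^i$ are i.i.d., centred and bounded. Within a group,
$$2\sum_{i<j}\langle H_i,H_j\rangle=\Big|\sum_iH_i\Big|^2-\sum_i|H_i|^2.$$
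By the central limit theorem and the law of large numbers, $Q/\sqrt{\operatorname{Var}Q}$ converges to $Y=\sum_l\mu_l(Z_l^2-1)$, with i.i.d. standard normal $Z_l$ and $2\sum\mu_l^2=1$. The $\mu_l$ are proportional to the eigenvalues of (2.9), each repeated $K$ times.

Thus $0\le\mu_l\le C\varepsilon$, and at least $KT(T-3)/2$ of the $\mu_l$ exceed $c\varepsilon$. It follows that $\varkappa=8\sum\mu_l^3\asymp\varepsilon$ and $\sum\mu_l^4\le C\varepsilon^2$. Hence
$$\big|f_Y(t)-e^{-t^2/2}(1-\mathrm i\varkappa t^3/6)\big|\le C\varepsilon^2(1+t^6).$$
For $|t|\le\varepsilon^{-1/3}$ this follows by expanding $\log f_Y$, and for larger $|t|$ it is trivial.

Let $\phi(x)=xe^{-x^2/2}$. Fourier inversion gives
$$\mathbb E\phi(Y)=\frac\varkappa6\,\mathbb E\phi'''(Z)+O(\varepsilon^2),\qquad\mathbb E\phi'''(Z)=-\frac3{4\sqrt2}.$$
For every $v>0$ we have $\mathbb E\phi(vZ)=0$. So, for large $T_0$,
$$c\varepsilon\le|\mathbb E\phi(Y)-\mathbb E\phi(vZ)|\le d_K(Y,vZ)\int|\phi'|.$$
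Both limit laws are continuous, so both convergences hold in $d_K$. The scale invariance of $d_K$ gives the result. ∎

### 3.3 Asymptotic distribution under spatial pairwise independence

Theorem 2 of Kappara et al. (2023, arXiv version) asserts the limit $L$ when the regions are only pairwise independent. However, the covariance between the terms of two different edges involves three or four regions, and pairwise independence does not determine it. Bücher and Pakzad (2022) likewise use independence of higher order for related copula statistics.

**Theorem 3.** *Fix $R$ and $W$. Let the vectors $(X_{is})_i$ be i.i.d. in $s$, with pairwise independent, non-degenerate coordinates of finite mean. Let $(G_{il,jl'})$ be a centred Gaussian family with the same covariances as the products $e_{il}(X_{i1})e_{jl'}(X_{j1})$. As $T\to\infty$,*
$$Q\xrightarrow{D}L^*=\sum_{i<j}a_{ij}\sum_{l,l'}\lambda_{il}\lambda_{jl'}(G_{il,jl'}^2-1).$$
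*The laws of $L^*$ and $L$ agree if and only if the products with $a_{ij}\lambda_{il}\lambda_{jl'}>0$ are uncorrelated. Four-wise independence is sufficient for this, and three-wise independence is not.*

*Proof.* The strong law for $U$-statistics gives $\nu_i\to1$. Since the mean is finite, $T\omega_i\le CT^{-2}\sum_sX_{is}^2\to0$ almost surely. Each pair of regions is independent, so (2.7) and (2.3) with $p=2$ give $\hat z_{ij}=U_{ij}(\epsilon^T)+o_P(1)$.

Truncate the eigenfunction expansions at index $K$. The mean square error in $U_{ij}(\epsilon^T)$ is at most $2\sum_{\max(l,l')>K}\lambda_{il}^2\lambda_{jl'}^2$, uniformly in $T$. The same bound holds for the corresponding term of $L^*$. The truncated statistic is a finite linear combination of terms
$$\Big(T^{-1/2}\sum_s\phi_s\Big)^2-T^{-1}\sum_s\phi_s^2,\qquad\phi_s=e_{il}(X_{is})e_{jl'}(X_{js}).$$
Apply the multivariate central limit theorem and the law of large numbers, and then let $K\to\infty$. This proves the convergence.

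Write $\mu_\iota=a_{ij}\lambda_{il}\lambda_{jl'}$ for $\iota=(i,j,l,l')$. Then
$$\operatorname{Var}L^*=\operatorname{Var}L+2\sum_{\iota\ne\iota'}\mu_\iota\mu_{\iota'}\operatorname{Cov}(G_\iota,G_{\iota'})^2.$$
All terms are non-negative, so equality of the laws forces the stated covariances to vanish. Conversely, if they vanish, the relevant Gaussian variables are independent. They do vanish under four-wise independence.

Finally, take $R=4$, $a_{12}a_{34}>0$, and the density $1+\prod_{i=1}^4\cos\pi x_i$ on $[0,1]^4$. Any three coordinates are independent and uniform. For the uniform law the first eigenfunction is $\sqrt2\cos\pi x$. So $\operatorname{Cov}(G_{11,21},G_{31,41})=1/4$, and the two laws differ. ∎

## 4 Discussion

For independent regions, the weighted chi-square approximation to the standardized $\tilde S_B$ has error $O(\alpha/T)$. By Theorem 2, no rescaling improves this order over the class of all proximity matrices. The approximation is therefore valid as soon as either the length of the series or the stable rank of the weights diverges. On maps with a bounded number of neighbours, four time points suffice for convergence as $R\to\infty$.

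We have not optimized the number of moments or the number of eigenvalues in (E), and the constants are not numerical. The law of $L$ depends on the marginals. Its eigenvalues can be estimated consistently (Edelmann, 2026), but Theorem 1 does not include that estimation error. We also do not know whether the product rate persists under temporal dependence, or for residuals from a fitted model.
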